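# On the minimax resolution of gene mapping with the mixture model and the extremes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many individuals are needed to map genes, in the worst case, more finely than the markers are spaced. The setting is a backcross under Haldane's model, with Gaussian noise, $n$ individuals and $K$ markers at comparable distances. The trait is additive. The number of genes, their positions and their signs are arbitrary, and only the sum of the absolute effects is bounded. We prove that the minimax error in Kantorovich distance is $o(1/K)$ if and only if $\log n/(K\log^2K)\to\infty$. Below this threshold, the minimax rate is $1/K+n^{-1/3}$, and it is attained by a linear estimator based on the known correlation between markers. Above it, we give upper and lower bounds whose exponents do not match. For equally spaced markers, selective genotyping of $n$ individuals, even sequentially, does not change the threshold when the cohort has at most $\exp\{(K+\log n)^{3/2}\}$ members.

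**AMS subject classifications:** Primary 62C20, 62G05; secondary 34A55, 92D10.

**Keywords and phrases:** Mixture model, Quantitative Trait Locus, Minimax rate, Selective genotyping, Transfer matrix.

## 1. Introduction and background

### 1.1. Preliminaries

Given the markers, a quantitative trait follows a mixture whose weights depend on the positions of the genes. One may therefore hope to locate genes much more precisely than the distance between two markers. Rabier and Delmas [16] pursue this goal for an unknown number of Quantitative Trait Loci (QTLs). They derive the limit of the score process under contiguous alternatives, decorrelate it and apply the LASSO. Their simulations indicate that genes lying between markers can be found, and that genotyping the extremes helps.

This leaves open what the best possible method can guarantee when nothing is assumed about the number or the arrangement of the genes. We study that question here.

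### 1.2. The statistical genetics model

The chromosome is $[0,T]$. Following Haldane [7], the genome $X(\cdot)$ of an individual starts from a uniform random sign and changes sign at the points of a unit rate Poisson process. The trait is

$$Y=\mu+G+\sigma\varepsilon,\qquad G=\sum_{s=1}^m q_sX(t_s^\star),$$

where $\varepsilon$ is standard normal and independent of $X$. The unknown pair $(\mu,\sigma)$ lies in a compact set $\Theta\subset\mathbb R\times(0,\infty)$.

We call $q=\sum_s q_s\delta_{t_s^\star}$ the *architecture*, and set $Q(t)=q([0,t])$. For a fixed $B>0$, let $\mathcal Q$ be the set of architectures with finitely many QTLs in $(0,T)$ and $\sum_s|q_s|\le B$. There is no bound on $m$.

The markers are $0=t_1<\dots<t_K=T$, with $K\ge2$. Throughout, for a fixed $a\ge1$, their gaps satisfy

$$\frac1{aK}\le h_k:=t_{k+1}-t_k\le\frac aK .\tag{1.1}$$

We observe $n\ge16$ independent copies of $(Y,X(t_1),\dots,X(t_K))$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $T,B,a,\Theta$.

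### 1.3. Measuring the resolution

We use the Kantorovich norm and the corresponding minimax risk,

$$\|q\|_W=|Q(T)|+\int_0^T|Q(t)|\,dt,\qquad R_{n,K}=\inf_{\hat q}\ \sup_{q\in\mathcal Q,\ (\mu,\sigma)\in\Theta}\mathbb E\|\hat q-q\|_W .$$

Misplacing a QTL costs its absolute effect times the distance. Moving every QTL to its nearest marker thus costs $O(1/K)$, and resolving genes between markers means achieving a risk $o(1/K)$.

### 1.4. Some background about linked QTLs

Interval mapping is due to Lander and Botstein [10], and its extension to several QTLs to Kao et al. [9]. The likelihood ratio process is described in [1] for one QTL and in [16] for several, with $m$ and $K$ fixed.

Linked QTLs are known to be difficult. They can produce ghost peaks (Martínez and Curnow [13]). The regression coefficient of a marker combines the effects from its two adjacent intervals (Zeng [20]). The closest earlier result is that of Whittaker et al. [18], who showed that regression on markers cannot map certain configurations. Their argument concerns the conditional mean of the trait. The full mixture contains more information, and its accuracy for linked QTLs has been examined by simulation [14]. We know of no earlier minimax result for an unrestricted number of QTLs between markers.

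### 1.5. First contribution: a sharp threshold

Put

$$\omega=\frac{\log n}{K\log^2K}.$$

We prove that $KR_{n,K}\to0$ if and only if $\omega\to\infty$.

For the lower bound, we construct two architectures with one gene in each inner marker interval. They disagree on the sign of every one of these genes. Nevertheless, the conditional moments of $Y$ given all markers agree up to order $K\log K$, and $\exp(cK\log^2K)$ individuals are needed to distinguish them.

For the upper bound, we prove a stability theorem for the underlying inverse problem. It is uniform in the number of genes, their distances and their signs.

### 1.6. Second contribution: the extremes

Selective genotyping [11, 4] increases the signal per genotyped individual under contiguous alternatives, for any fixed number of QTLs [16]. We show that, for equally spaced markers, it does not move the threshold. This holds for every selection rule and for cohorts of size up to $\exp\{(K+\log n)^{3/2}\}$.

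### 1.7. Origin of the tools

Moment matching is a standard tool for Gaussian mixtures. In particular, Wu and Yang [19] obtain the rate $\log\log n/\log n$ for a bounded mixing distribution. Here the mixing distributions are themselves nonlinear transforms of $q$.

Comparing two transfer matrices through the growth of an entire function is classical in inverse spectral theory; see Bennewitz [2], and [5] for strings with a signed weight. The use of negative curvature to recover a path comes from Hambly and Lyons [8] and Lyons and Xu [12]. Quantitative inversion results such as [21] have access to the full truncated signature of the path. Our data give only one $2\times2$ matrix function per interval, approximately and up to unknown diagonal factors. We also use Gromov's tree approximation [6], and an elementary case of the restricted range principle for weighted polynomials [15].

## 2. Roadmap

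The results are presented in the following order:

- Theorem 3.1: Stability between two markers
- Theorem 4.1: Two nearly indistinguishable architectures
- Theorem 4.2 and Corollary 4.1: The minimax risk and the threshold
- Theorem 5.1: Selective genotyping

Section 6 defines the estimators, and Section 7 contains the proofs.

## 3. Two genetic markers

For $z\in\mathbb C$ and $y\in\mathbb R$, set

$$H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad V(y)=e^{zyH}Je^{-zyH}=\begin{pmatrix}0&e^{2zy}\\e^{-2zy}&0\end{pmatrix}.$$

The first row and column correspond to the genotype $+1$, and the second to $-1$. Complex matrices carry the operator norm, so $\|M^{-1}\|=\|M\|\ge1$ when $\det M=1$.

The *transfer matrix* $U(s,t)$ of a step function $Q$ solves

$$\partial_tU(s,t)=U(s,t)V(Q(t)),\qquad U(s,s)=I.$$

If $Q$ takes the values $y_1,\dots,y_j$ on successive intervals of lengths $\tau_1,\dots,\tau_j$, then $U=e^{\tau_1V(y_1)}\cdots e^{\tau_jV(y_j)}$. We write $U_k=U(t_k,t_{k+1})$, and $U(z)$ when the dependence on $z$ matters.

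**Lemma 3.1.**

*i) For $q\in\mathcal Q$ and $x\in\{-1,1\}^K$,*

$$\mathbb E\big[e^{zG}\,1_{X(t_1)=x_1,\dots,X(t_K)=x_K}\big]=\tfrac12e^{-T}e^{zx_KQ(T)}\prod_{k=1}^{K-1}(U_k)_{x_kx_{k+1}} .\tag{3.1}$$

*Moreover, $\|U(s,t)\|\le e^{T+2B|z|}$.*

*ii) A transfer matrix has determinant one and real Taylor coefficients. The transfer matrix of $-Q$ is $U(-z)=JU(z)J$. That of $-Q$ read from right to left is $U^\top$.*

*iii) For imaginary $z$, we have $\|U(s,t)-I\|\le e^{t-s}-1$. Moreover $U(s,t)_{11}=e^{\phi}$, where $\phi$ is continuous in $z$, real at $z=0$, and $|\phi|\le C(t-s)^2$.*

The next theorem concerns a single marker interval, of length $h$. The function $g$ will account for the influence of the other intervals.

**Theorem 3.1.** *There is an absolute constant $\vartheta_0>0$ with the following property. Let $0<h\le T$, $A\ge1$ and $r\ge2$. Let $Q,\tilde Q$ be step functions on $[0,h)$ whose extensions by zero have total variation at most one, and let $U,\tilde U$ be their transfer matrices from $0$ to $h$. Suppose that $g$ is odd, analytic on $|z|\le r$, has real Taylor coefficients, and satisfies*

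$$|g|\le A\sqrt r,\qquad \log\|U^{-1}e^{gH}\tilde U\|\le A\sqrt r\qquad\text{on }|z|\le r .$$

*Then, with $C$ depending only on $T$ and $A$,*

$$\int_0^h|Q-\tilde Q|\le Ch\left(\frac{\log(2+1/h)}{r}\right)^{\vartheta_0}.$$

The proof is in Section 7.2.

## 4. Several markers

Formula (3.1) is unchanged if each $U_k$ is replaced by $D_k^{-1}U_kD_{k+1}$, where the $D_k$ are diagonal and $D_1=D_K=I$. Two very different architectures can be related in this way to a high order in $z$.

**Theorem 4.1.** *For all $K\ge K_0(T,B,a,\Theta)$ and every map satisfying (1.1), there are $q,\tilde q\in\mathcal Q$ and $y_0\ge c/K$ such that:*

*i) For $2\le k\le K-2$, the interval $(t_k,t_{k+1})$ contains exactly one QTL of $q$, with effect $2(-1)^ky_0$, and exactly one of $\tilde q$, with the opposite effect. Moreover, $\|q-\tilde q\|_W\ge c/K$.*

*ii) For every $(\mu,\sigma)\in\Theta$, the two laws of $(Y,X(t_1),\dots,X(t_K))$ are within $\exp(-cK\log^2K)$ in total variation.*

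*iii) If the markers are equally spaced, then $\tilde q=-q$ and the QTLs of i) lie at the midpoints.*

The two terminal intervals contain further QTLs, which conceal the difference at the ends of the chromosome. We now state the main result.

**Theorem 4.2.** *There is an absolute constant $\vartheta>0$ such that, for every map satisfying (1.1):*

*i) If $\omega\le1$, then*

$$c\,\big(K^{-1}+n^{-1/3}\big)\le R_{n,K}\le C\,\big(K^{-1}+n^{-1/3}\big).$$

*The linear estimator of Section 6.1 satisfies this upper bound for all $n$ and $K$.*

*ii) If $\omega\ge1$, then*

$$c\,\frac{(\log\log n)^2}{\log n}\le R_{n,K}\le\frac CK\,\omega^{-\vartheta}.$$

**Corollary 4.1.** *Along any sequence of sample sizes and maps satisfying (1.1),*

$$KR_{n,K}\to0\quad\Longleftrightarrow\quad\frac{\log n}{K\log^2K}\to\infty .$$

Below the threshold, therefore, no use of the mixture likelihood improves the minimax rate of the linear estimator. This is a worst case statement. A favourable architecture, such as one isolated QTL, can be resolved with far fewer individuals.

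For fixed $K$, part ii) places the risk between two powers of $1/\log n$. Our value of $\vartheta$ is very small, and we do not determine the optimal exponent.

## 5. Selective genotyping

Suppose that $N\ge n$ individuals are phenotyped, and that at most $n$ of them are genotyped at the markers. They may be chosen one after another, by any randomized rule depending on all phenotypes and on the genotypes already obtained. Genotyping the largest and smallest phenotypes is one such rule. Let $\overline R_{n,N,K}$ be the minimax risk when both the rule and the estimator are optimized.

**Theorem 5.1.** *Suppose that the markers are equally spaced and that $\log N\le(K+\log n)^{3/2}$. Then*

$$\overline R_{n,N,K}\ge c\min\left\{\frac1K,\ \frac{(\log\log n)^2}{\log n}\right\}.$$

*Under these assumptions, $K\overline R_{n,N,K}\to0$ if and only if $\omega\to\infty$.*

## 6. Two methods for gene mapping

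### 6.1. A linear estimator

Let $\bar h=a/K+n^{-1/3}$. By a greedy choice, retain a subset of the markers that contains $0$ and $T$ and has gaps between $\min(\bar h,T)$ and $3\bar h$. Let $\vec X_j$ be the retained genotypes of individual $j$. Their correlation matrix $\Sigma$ is known, with entries $e^{-2|t-t'|}$. The estimator places at the retained markers the effects

$$\Sigma^{-1}\,\frac1n\sum_{j=1}^nY_j\vec X_j .$$

As in [16], it uses only the scores at the markers and their known correlation.

### 6.2. An estimator based on the mixture

Put $\chi_0=1$ and $\chi_k=X(t_k)$ for $1\le k\le K$. Define matrices $F_k$ by

$$F_k(z)_{xx'}=2e^T\,\mathbb E\big[e^{zY}\chi_k1_{X(0)=x,\,X(T)=x'}\big],$$

and let $\hat F_k$ be their empirical versions. Write $\|F\|_*=\max_{0\le k\le K}\sup_{|z|\le1}\|F_k(z)\|$.

Fix a sequence of parameters $(q,\mu,\sigma)\in\mathcal Q\times\Theta$ whose functions $F$ are dense, for this norm, among those of the model. Select the first parameter with $\|F-\hat F\|_*\le2n^{-1/4}$, and return its architecture. Return $0$ if there is none. We make no claim about computational efficiency.

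## 7. Proofs

### 7.1. Proof of Lemma 3.1

Summation by parts gives, almost surely,

$$G=X(T)Q(T)+2\sum_uX(u-)Q(u),$$

where $u$ runs over the crossovers. Expanding the expectation according to their number and positions gives the Picard series of the $U_k$. This proves (3.1).

Since $e^{\tau V(y)}=e^{zyH}e^{\tau J}e^{-zyH}$, the matrix $U(s,t)$ is a product of factors $e^{\tau J}$ and $e^{z\Delta H}$, with $\sum\tau\le T$ and $\sum|\Delta|\le2B$. The norm bound follows.

Part ii) follows from $\operatorname{tr}V(y)=0$ and $JV(y)J=V(y)^\top=V(-y)$.

For imaginary $z$, we have $\|V(y)\|=1$, which gives the first bound in iii). By ii), $|U_{11}|^2-|U_{12}|^2=1$. Hence $|\partial_t\log U_{11}|=|U_{12}|/|U_{11}|\le C(t-s)$, and we integrate in $t$. ∎

### 7.2. Proof of Theorem 3.1

The proof has four parts:

- a family of distances on the graphs of $Q$ and $\tilde Q$;
- a local refinement, based on approximation by a tree;
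- a matching of the two graphs;
- the passage from this matching to the $L^1$ distance.

In this section $C$ depends only on $T$ and $A$. Put $\Omega=r/\log(2+1/h)$. We may assume that $\Omega$ is large, since $\int|Q-\tilde Q|\le h$.

We use three standard facts. A pseudometric $d$ has *four-point defect* at most $\Delta$ if, for any four points,

$$d_{12}+d_{34}\le\max(d_{13}+d_{24},\,d_{14}+d_{23})+\Delta .$$

- **(G1)** The space $SL_2(\mathbb C)/SU(2)$, with distance $2\log\|M^{-1}M'\|$, is hyperbolic 3-space. Its four-point defect is bounded by an absolute constant [3, Chapter III.H.1].
- **(G2)** In this space, a curve of length $\ell$ passes within $C\log(2+\ell)$ of every point of the geodesic joining its endpoints [3, Proposition III.H.1.6].
- **(G3)** A pseudometric space with $j\ge2$ points and defect $\Delta$ can be mapped into a metric tree so that distances change by at most an absolute constant times $\Delta\log j$ [6, Chapter 2, Theorem 12].

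#### 7.2.1. A family of distances

Let $\Gamma$ be the graph of $Q$, completed by vertical segments into an oriented curve from $(0,0)$ to $(h,0)$. Define $\tilde\Gamma$ likewise, and regard the two curves as disjoint. For $p=(t,y)$, put

$$M_p=U(0,t)e^{zyH}\quad(p\in\Gamma),\qquad M_p=e^{gH}\tilde U(0,t)e^{zyH}\quad(p\in\tilde\Gamma).$$

For any two points, let $u_{pp'}(z)=\log\|M_p^{-1}M_{p'}\|$. For each $z$, this is a pseudometric. As a function of $z$ it is subharmonic, and it is even because $M_p(-z)=JM_p(z)J$. It is at most $2T$ on the imaginary axis, where $e^{gH}$ is unitary.

For $0<\rho\le r$, we average with Carleman's weight and obtain the pseudometric

$$d_\rho(p,p')=\frac2{\pi\rho}\int_{-\pi/2}^{\pi/2}u_{pp'}(\rho e^{i\theta})\cos\theta\,d\theta .$$

The Poisson kernel of the right half-disc, at the boundary point $\zeta=\rho e^{i\theta}$, is

$$\frac{\rho^2-|z|^2}{2\pi}\left(\frac1{|\zeta-z|^2}-\frac1{|\zeta+\bar z|^2}\right)\le\frac{2\cos\theta\,\operatorname{Re}z}{\pi\rho\,(1-|z|/\rho)^4}.$$

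Consequently,

$$u_{pp'}(z)\le2T+(1+30|z|/\rho)\,d_\rho(p,p')\,|\operatorname{Re}z|\qquad(|z|\le\rho/2).\tag{7.1}$$

Averaging on the half-circle of radius $\delta\rho$, where $\delta\le1/2$, gives

$$d_{\delta\rho}\le(1+30\delta)\,d_\rho+\frac C{\delta\rho}.\tag{7.2}$$

If we first apply (G1) at each point of that half-circle, we obtain

$$d_{\delta\rho}(1,2)+d_{\delta\rho}(3,4)\le(1+30\delta)\max\{d_\rho(1,3)+d_\rho(2,4),\ d_\rho(1,4)+d_\rho(2,3)\}+\frac C{\delta\rho}.\tag{7.3}$$

**Lemma 7.1.** *Let $p\le p'$ lie on the same curve, and let $L$ be a power of two. There are points $p=p_0\le\dots\le p_L=p'$ such that*

$$d_{\rho/2}(p_{i-1},p_i)\le\frac{21}L\,d_\rho(p,p')+\frac{C\log r}\rho .$$

*Proof.* Let $x=\rho/2$. The image of either curve under $v\mapsto M_v(x)$ has hyperbolic length at most $2(x+h)\le r+2T$. Apply (G2) to the midpoint of the geodesic. This gives a point $v$ between $p$ and $p'$ with

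$$\max\{u_{pv}(x),u_{vp'}(x)\}\le\tfrac12u_{pp'}(x)+C\log r .$$

Repeated bisection gives $u_{p_{i-1}p_i}(x)\le u_{pp'}(x)/L+2C\log r$.

The matrix $S=M_{p_{i-1}}^{-1}M_{p_i}$ is a product of factors $e^{\tau J}$, with $\tau\ge0$, and $e^{z\Delta H}$. Its entries are thus nonnegative combinations of functions $e^{z\Delta}$, $\Delta\in\mathbb R$. Hence, for $|z|\le x$,

$$\|S(z)\|\le\|S(x)+S(-x)\|\le2\|S(x)\|.$$

It follows that $d_x(p_{i-1},p_i)\le4\{u_{p_{i-1}p_i}(x)+\log2\}/(\pi x)$. Finally, (7.1) gives $u_{pp'}(x)\le2T+16x\,d_\rho(p,p')$. ∎

#### 7.2.2. Local refinement

A *rung* is a pair $(p,\tilde p)\in\Gamma\times\tilde\Gamma$, and its length is the distance between these points. A *ladder* is a finite sequence of rungs, nondecreasing on both curves, which starts at their initial points and ends at their final points. The four points of two consecutive rungs form a *cell*.

**Lemma 7.2.** *There is an absolute constant $C_0$ with the following property. For each power of two $L\ge2$, there is $\beta=\beta(L)\in(0,1/2)$ such that any cell, of diameter $\ell$ and rung lengths $e,e'$ for $d_\rho$, can be divided by new rungs into at most $L+2$ cells whose squared $d_{\beta\rho}$-diameters sum to at most*

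$$C_0\big(\ell^2/L+e^2+e'^2\big)+C_L\,r/\rho^2 .$$

*Here $C_L$ depends only on $L$ and $T$.*

*Proof.* Write $x\lesssim y$ when $x\le C'y+C_L\sqrt r/\rho$, with $C'$ absolute. Put $\delta=L^{-4}$, $\rho_j=\delta^j\rho/4$ for $0\le j\le L^4$, and $\beta=\delta^{L^4}/8$.

Subdivide both sides of the cell by Lemma 7.1. This gives a set $Z$ of at most $2L+2$ points. By (7.2), at every scale $\rho_j$, consecutive points on a side are at distance $\lesssim\ell/L$, and $Z$ has diameter $\lesssim\ell$.

Let $s_j$ be the sum of all $d_{\rho_j}$-distances in $Z$. Since $s_0\lesssim L^2\ell$ and all $s_j\ge0$, some $j<L^4$ satisfies $s_j-s_{j+1}\lesssim\ell/L^2$. By (7.2), each of the $O(L^2)$ distances satisfies $d_{\rho_{j+1}}-d_{\rho_j}\lesssim\ell/L^4$. Therefore each also satisfies

$$d_{\rho_j}-d_{\rho_{j+1}}\lesssim\ell/L^2 .$$

By (7.3), $(Z,d_{\rho_{j+1}})$ has four-point defect $\lesssim\ell/L^2$. Use (G3) to map it into a tree with error $\lesssim\ell/L$.

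Let $[v,v']$ and $[\tilde v,\tilde v']$ be the tree segments joining the ends of the two sides. Let $\bar e$ be the distance from $v$ to $\tilde v$, and $\bar e'$ the distance from $v'$ to $\tilde v'$. Then $\bar e\lesssim e+\ell/L$ and $\bar e'\lesssim e'+\ell/L$.

If $[v,v']$ has length at most $\bar e+\bar e'$, we leave the cell undivided. Its diameter is then $\lesssim e+e'+\ell/L$.

Otherwise, remove from $[v,v']$ an initial part of length $\bar e$ and a final part of length $\bar e'$. The remaining segment $\mathcal I$ lies between the projections of $\tilde v$ and $\tilde v'$ on $[v,v']$. It is therefore contained in $[\tilde v,\tilde v']$, with the same orientation.

Join consecutive subdivision points of each side by tree segments. Both resulting paths visit every point of $\mathcal I$, and their first visits occur in the order of $\mathcal I$. Take $L+1$ equally spaced points of $\mathcal I$, including its ends. For each of them and on each side, choose the subdivision point that begins the step of the first visit. This produces $L+1$ ordered rungs. The $L$ inner cells have diameter $\lesssim\ell/L$. The two outer cells have diameters $\lesssim e+\ell/L$ and $\lesssim e'+\ell/L$.

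In either case, pass to the scale $\beta\rho$ by (7.2), square, and sum. ∎

#### 7.2.3. Matching the two graphs

The *energy* of a ladder at scale $\rho$ is the sum of the squared $d_\rho$-diameters of its cells. By the hypotheses of the theorem, the first and last rungs have length at most $C\sqrt r/\rho$.

Fix a power of two $\Lambda\ge\max(2,6C_0)$, and put $L=\Lambda^2$. Consider a ladder with $P$ cells and energy $E$ at scale $\rho$. The squared lengths of its inner rungs sum to at most $E$. Keep the two end rungs, and those inner rungs whose indices lie in one residue class modulo $\Lambda$. For a suitable class, the squared lengths of the retained inner rungs sum to at most $E/\Lambda$. By Cauchy–Schwarz, this coarser ladder has energy at most $\Lambda E$.

Apply Lemma 7.2 to all its cells. We obtain a ladder with at most $(L+2)P$ cells. Its energy at scale $\beta\rho$ is at most

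$$C_0\left(\frac{\Lambda E}L+\frac{2E}\Lambda\right)+\frac{CPr}{\rho^2}\le\frac E2+\frac{CPr}{\rho^2}.$$

Start at scale $r$ with the ladder consisting of one cell. Its energy is at most $C$, since $u_{pp'}(z)\le h+|z|$ along each curve. Put $C_*=(L+2)\beta^{-2}$, an absolute constant. After $j$ steps, the energy at scale $\beta^jr$ is at most $C(2^{-j}+C_*^j/r)$.

Choose the largest $j$ with $C_*^j\le\Omega^{1/2}$, and set

$$\rho=\beta^jr,\qquad\vartheta_0=\frac{\log2}{8\log C_*}\le\frac18,\qquad\eta=\Omega^{-2\vartheta_0}.$$

The energy is then at most $C\eta^2$, so every cell has diameter at most $C\eta$. By (7.1), any two points of a cell satisfy

$$u_{pp'}(z)\le C+C\eta|z|\qquad(|z|\le\rho/2).\tag{7.4}$$

Also $\rho\ge r\Omega^{-1/4}$, whence, for large $\Omega$,

$$\eta\rho\ge\Omega^{1/2}\log(2+1/h)\ge2+\log(2+1/h).\tag{7.5}$$

#### 7.2.4. The $L^1$ distance

Fix a 1-Lipschitz function $f$ on $[0,h]$ with $f(0)=0$. We compare the integrals of $f(t)\,dy$ along the two curves.

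*One side of a cell.* Suppose that the side runs along $\Gamma$ from $(t,y)$ to $(t',y')$, and put $S=e^{-zyH}U(t,t')e^{zy'H}$. For real $x$, the Picard series gives

$$S_{11}(x)\ge e^{x(y'-y)},\qquad S_{12}(x)\ge e^{x(y-y')}\int_t^{t'}e^{2x(Q-y)} .$$

Taking $x=\pm\rho/2$ in (7.4), we get $|y'-y|\le C\eta$ and $\int_t^{t'}e^{\rho|Q-y|}\le e^{C\eta\rho}$. By Jensen's inequality and (7.5),

$$\frac1h\int_t^{t'}|Q-y|\le\frac1\rho\log\left(1+\frac{e^{C\eta\rho}}h\right)\le C\eta .$$

An integration by parts yields

$$\Big|\int_{\rm side}f\,dy\Big|\le C\eta h .\tag{7.6}$$

The same holds on $\tilde\Gamma$.

*One rung.* Let $p=(t,y)$ and $\tilde p=(\tilde t,\tilde y)$ form a rung, and now put $S=M_p^{-1}M_{\tilde p}$. By (7.4) and Cauchy's inequality on $|z|=1/\eta$, we have $\|S'(0)\|\le C\eta$.

The off-diagonal entries satisfy a better bound. On the imaginary diameter they are $O(h)$, by Lemma 3.1 iii). On $|z|\le\rho/2$, we have $\log|S_{12}/h|\le C\eta\rho$, by (7.4) and (7.5). In a half-disc of radius $R$,

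$$\text{the harmonic measure of the arc at }z\text{ is at most }\tfrac4\pi\arctan(|z|/R).\tag{7.7}$$

Hence $\log|S_{12}/h|\le C+C\eta|z|$ on $|z|\le\rho/2$, and $|S_{12}'(0)|\le C\eta h$. The same holds for $S_{21}$.

Let $\Gamma_p$ be the part of $\Gamma$ up to $p$. We have $M_p(0)=e^{tJ}$. Differentiating the product that defines $M_p$ gives

$$M_p'(0)M_p(0)^{-1}=\int_{\Gamma_p}e^{2sJ}H\,dy,$$

where $s$ is the horizontal coordinate. For $\tilde p$ there is an additional diagonal term $g'(0)H$, with $|g'(0)|\le A/\sqrt r\le C\eta$. The difference of the two expressions is $e^{tJ}S'(0)e^{-\tilde tJ}$. Its diagonal entries are $O(\eta)$, and its off-diagonal entries are $O(\eta h)$.

The diagonal entries of $e^{2sJ}H$ are $\pm\cosh2s$, and its off-diagonal entries are $\pm\sinh2s$. We conclude that

$$\Big|\int_{\Gamma_p}\psi\,dy-\int_{\tilde\Gamma_{\tilde p}}\psi\,dy\Big|\le C\eta h\tag{7.8}$$

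whenever $\psi(s)=c_1\cosh2s+c_2\sinh2s$ with $c_1=O(h)$ and $c_2=O(1)$.

Such a $\psi$ can interpolate $f$ at any two points of $[0,h]$. Indeed, $f(s)/\cosh2s$ is bounded by $h$ and is a $C$-Lipschitz function of $\tanh2s$.

*Summation.* Mark a cell if the horizontal range $(t,t']$ of either side contains a multiple of $h\sqrt\eta$. There are at most $2/\sqrt\eta$ marked cells. By (7.6), they contribute $O(h\sqrt\eta)$ in total.

The other cells form at most $2/\sqrt\eta+1$ runs of consecutive cells. Along a run, the horizontal coordinate varies by at most $h\sqrt\eta$ on each curve. Choose $\psi$ interpolating $f$ at the two horizontal coordinates of the first rung of the run. Then $|f-\psi|\le Ch\sqrt\eta$ on both sides of the run.

The total vertical length of the two curves is at most two. Replacing $f$ by these functions $\psi$ therefore costs $O(h\sqrt\eta)$ over all runs. After the replacement, each run contributes $O(\eta h)$, by (7.8) at its two ends. Thus

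$$\Big|\int_0^hf'\,(Q-\tilde Q)\Big|=\Big|\int_\Gamma f\,dy-\int_{\tilde\Gamma}f\,dy\Big|\le Ch\sqrt\eta .$$

Taking $f'=\operatorname{sign}(Q-\tilde Q)$ proves the theorem. ∎

### 7.3. Proof of Theorem 4.1

The proof has four parts:

- an exact identity for the inner intervals;
- a norm on truncated power series;
- the construction of the terminal intervals;
- the passage from moments to distributions.

Throughout, $K$ is large, and

$$h=\min_kh_k,\quad d=\lceil K\log K\rceil,\quad b=\frac B{20},\quad\lambda=\frac{3d}b,\quad y_0=\frac{\log K}{6\lambda},\quad\kappa=\tanh^2\frac h2 .$$

Thus $c/K\le y_0\le b/(18K)$. Put $w=e^{2y_0z}$ and $V_\pm=V(\pm y_0)$.

#### 7.3.1. The inner intervals

Define an odd power series $f$ and a diagonal matrix $D$ by

$$f=\frac12\log\frac{1+\kappa w^2}{1+\kappa w^{-2}},\qquad D=e^{fH}.$$

If $\tanh\alpha\tanh\beta=\kappa$, then

$$e^{\alpha V_+}e^{\beta V_-}=\cosh\alpha\cosh\beta\,\Big\{I+V_+\tanh\alpha+V_-\tanh\beta+\kappa\operatorname{diag}(w^2,w^{-2})\Big\}.$$

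Reversing the two factors only exchanges $w^2$ and $w^{-2}$ in the last term. Hence

$$e^{\alpha V_+}e^{\beta V_-}=D\,e^{\beta V_-}e^{\alpha V_+}\,D .\tag{7.9}$$

For $2\le k\le K-2$, continuity gives $0<\alpha_k\le\beta_k$ with $\alpha_k+\beta_k=h_k$ and $\tanh\alpha_k\tanh\beta_k=\kappa$. We take $\alpha_k=\beta_k$ when $h_k=h$. In all cases, $\alpha_k\ge\kappa/h_k\ge c/K$.

For odd $k$, let $Q$ equal $y_0$ over a length $\alpha_k$, and then $-y_0$ over a length $\beta_k$. Let $\tilde Q$ consist of the same two pieces in the opposite order. For even $k$, exchange the roles of $Q$ and $\tilde Q$. By (7.9),

$$U_k=D_k^{-1}\tilde U_kD_{k+1}\quad(2\le k\le K-2),\qquad\text{where }D_k=D^{(-1)^k}.\tag{7.10}$$

The $k$th interval contributes $4y_0\alpha_k$ to $\int|Q-\tilde Q|$. This gives i).

#### 7.3.2. A norm on truncated power series

Let $\mathcal A=\mathbb R[[z]]/(z^{d+1})$. For a finitely supported signed measure $\nu$ on $\mathbb R$, put

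$$\hat\nu=\int e^{2zy}\,\nu(dy)\in\mathcal A,\qquad|\nu|_\lambda=\sum_ye^{\lambda|y|}\,|\nu(\{y\})| .$$

For $u\in\mathcal A$, define $\|u\|=\inf\{|\nu|_\lambda:\hat\nu=u\}$. This is finite by the Vandermonde determinant. It is a norm because $|\nu|_\lambda$ controls the moments of $\nu$. Convolution shows that it is submultiplicative, and $z\mapsto-z$ is an isometry.

Matrices over $\mathcal A$ carry the maximal row sum norm. In particular, $\|V(y)\|\le e^{\lambda|y|}$ and $\|w^{\pm1}\|\le K^{1/6}$.

**Lemma 7.3.** *There is a finite set $\mathcal Y\subset[-b,b]$ such that every odd $u\in\mathcal A$ is the odd part of $\hat\nu$, for some nonnegative measure $\nu$ on $\mathcal Y$ with $|\nu|_\lambda\le2\|u\|$.*

*Proof.* The linear forms on $\mathcal A$ are the maps $\hat\nu\mapsto\int p\,d\nu$, where $p$ is a polynomial of degree at most $d$. The dual norm is $\sup_{\mathbb R}|p(y)|e^{-\lambda|y|}$.

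This supremum is attained in $[-b,b]$. Indeed, suppose that $|p(y)|\le e^{\lambda|y|}$ there. Then $|p|\le e^d$ on $[-b/3,b/3]$. For $|y|=sb/3$ with $s\ge3$, Chebyshev's growth bound gives

$$|p(y)|\le(2es)^d\le e^{sd}=e^{\lambda|y|}.$$

By finite dimensionality, there is a finite symmetric set $\mathcal Y\subset[-b,b]$ on which the maximum of $|p(y)|e^{-\lambda|y|}$ is at least half the supremum, for every such $p$. By duality, every $u$ is represented by a signed measure on $\mathcal Y$ with $|\nu|_\lambda\le2\|u\|$. Replace each negative atom at $y$ by a positive atom of the same size at $-y$. This preserves the odd part of $\hat\nu$ and the weighted mass. ∎

#### 7.3.3. The terminal intervals

We construct $Q$ on the first interval so that $U_1e^{-fH/2}$ is even in $z$, as a matrix over $\mathcal A$. With $\tilde Q=-Q$ on that interval, this is equivalent to

$$U_1=\tilde U_1D\pmod{z^{d+1}}.\tag{7.11}$$

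*A first approximation.* Let $\gamma=\sqrt{\kappa/2}$, $Z=e^{\gamma V_+}e^{\gamma V_-}$ and $W=Ze^{-fH/2}$. In the norm of Section 7.3.2,

$$\gamma V_\pm=O(K^{-5/6}),\qquad f=\tfrac\kappa2(w^2-w^{-2})+O(K^{-10/3}).$$

The odd terms of second order in $W$ cancel, and

$$W=I+\gamma(w+w^{-1})J+\tfrac\kappa4(2+w^2+w^{-2})I+O(K^{-5/2}).$$

The explicit terms are even. If $W_e$ denotes the even part of $W$, it follows that

$$E:=WW_e^{-1}=I+O(K^{-5/2}).$$

*An exact correction.* Let $\tau=h/8$. For a pair $\nu=(\nu_1,\nu_2)$ of nonnegative measures on $\mathcal Y$, put $|\nu|=|\nu_1|_\lambda+|\nu_2|_\lambda$ and

$$\Pi(\nu)=\prod_{y\in\mathcal Y}e^{\nu_1(\{y\})V(y)}\ \cdot\ e^{\tau J}\ \cdot\prod_{y\in\mathcal Y}e^{\nu_2(\{y\})V(y)},$$

with both products in increasing order of $y$. This is the transfer matrix of a step function.

Let $\Phi(\nu)$ be the odd part of $\Pi(\nu)Ee^{-\tau J}$. All matrices here satisfy $M(-z)=JM(z)J$. Hence $\Phi(\nu)=u_1H+u_2HJ$, with $u_1,u_2$ odd. Also $\|\Phi(0)\|\le CK^{-5/2}$.

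Suppose that $|\nu|+|\nu'|\le K^{-5/4}$. Every partial product over $\mathcal Y$ is then $I+O(K^{-5/4})$. The odd part of $V(y)$ is $\sinh(2zy)HJ$. Differentiating with respect to the masses therefore gives

$$\Phi(\nu+\nu')=\Phi(\nu)+v_1HJ+v_2\{\cosh(2\tau)HJ-\sinh(2\tau)H\}+O(K^{-5/4}|\nu'|),$$

where $v_i$ is the odd part of $\hat\nu_i'$. The implied constant does not depend on $\mathcal Y$ or $d$.

Since $\sinh2\tau\ge c/K$, Lemma 7.3 supplies a nonnegative $\nu'$ for which the first three terms cancel and $|\nu'|\le CK\|\Phi(\nu)\|$. Then

$$\|\Phi(\nu+\nu')\|\le CK^{-1/4}\|\Phi(\nu)\|\le\tfrac12\|\Phi(\nu)\| .$$

Iterate from $\nu=0$. The total weighted mass added is at most $CK^{-3/2}$, so the smallness condition holds at every step. Since $\mathcal Y$ is finite, the iteration converges to a nonnegative $\nu$ with $\Phi(\nu)=0$. Hence $\Pi(\nu)W=\Pi(\nu)EW_e$ is even.

The step function with transfer matrix $\Pi(\nu)Z$ occupies a length at most $h/8+K^{-5/4}+h/\sqrt2<h$. Precede it by a piece of height zero that fills the first interval. This multiplies the matrix on the left by a constant matrix, and (7.11) follows.

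*The last interval.* Repeat the construction with length $h_{K-1}$, obtaining $U=\tilde UD$ over $\mathcal A$. Transposition gives $U^\top=D\tilde U^\top$ and $\tilde U^\top=D^{-1}U^\top$. By Lemma 3.1 ii), $U^\top$ and $\tilde U^\top$ are the transfer matrices of two opposite step functions. Assign these to $Q$ and $\tilde Q$ according to the parity of $K$, so that

$$U_{K-1}=D_{K-1}^{-1}\tilde U_{K-1}\pmod{z^{d+1}}.\tag{7.12}$$

Both $Q$ and $\tilde Q$ vanish near $0$ and $T$. Their total variations are at most $16b+2Ky_0\le B$, so they define elements of $\mathcal Q$. For equally spaced markers, $\tilde Q=-Q$ everywhere, which proves iii).

#### 7.3.4. From moments to distributions

Insert (7.10), (7.11) and (7.12) in (3.1). The diagonal factors cancel. Thus, given any marker configuration $x$, the first $d$ moments of $G$ are the same under $q$ and $\tilde q$.

Let $p(x,\zeta)$ and $\tilde p(x,\zeta)$ be the joint densities of the markers and of $(Y-\mu)/\sigma$. With $\varphi$ the standard normal density,

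$$p(x,\zeta)=\mathbb P(x)\,\varphi(\zeta)\,\mathbb E\big[\Psi_\zeta(G/\sigma)\mid x\big],\qquad\Psi_\zeta(v)=e^{\zeta v-v^2/2}.$$

We have $|G/\sigma|\le B'$ for a constant $B'$. Suppose that $|\zeta|\le d^{9/10}$. On the circle $|v|=d^{1/10}$, we have $|\Psi_\zeta|\le e^{2d}$. On $[-B',B']$, the function $\Psi_\zeta$ therefore differs from its Taylor polynomial of degree $d$ by at most $2e^{2d}(B'd^{-1/10})^{d+1}$. It is also at least $e^{-d}$ there. For large $K$, we obtain

$$\left|\frac{\tilde p(x,\zeta)}{p(x,\zeta)}-1\right|\le d^{-d/20}\qquad(|\zeta|\le d^{9/10}).\tag{7.13}$$

Under either architecture, the event $|\zeta|>d^{9/10}$ has probability at most $2\exp(-d^{9/5}/4)$. Since $d\log d\ge K\log^2K$, this proves ii). ∎

### 7.4. Proof of Theorem 4.2 and Corollary 4.1

We use two elementary inequalities:

$$\min\left\{\frac1K,\frac{(\log\log n)^2}{\log n}\right\}\ge\frac{\min(1,1/\omega)}K,\qquad\log\log n\le C\sqrt\omega\,\log K\quad\text{if }\omega\ge1.\tag{7.14}$$

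For the first, distinguish $K\ge\log n$ from $K<\log n$. For the second, take logarithms in $\log n=\omega K\log^2K$.

#### 7.4.1. The lower bounds

Adding markers cannot increase the risk. Divide every marker interval into the same number of equal parts. The new map satisfies (1.1) with $2a$ in place of $a$. For any fixed large constant $C_1$, its number $K'$ of markers can be chosen so that

$$K'\ge\max(K,C_1),\qquad K'\log^2K'\ge C_1\log n,\qquad K'\le C\max\left\{K,\frac{\log n}{(\log\log n)^2}\right\}.\tag{7.15}$$

Apply Theorem 4.1 to this map. If $C_1$ is large enough, the laws of the two samples are within $1/2$ in total variation. Le Cam's two-point bound gives

$$R_{n,K}\ge\frac c{K'}\ge c\min\left\{\frac1K,\frac{(\log\log n)^2}{\log n}\right\}.\tag{7.16}$$

Next take $M$ disjoint intervals $[u_i,v_i]\subset(0,T)$ of length $T/(2M)$, and consider

$$q_\xi=\frac B{2M}\sum_{i=1}^M\xi_i(\delta_{u_i}-\delta_{v_i}),\qquad\xi\in\{0,1\}^M .$$

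The distance between two of these architectures is $BT/(4M^2)$ times their Hamming distance. Even if the whole genome is observed, the Kullback–Leibler divergence between samples whose parameters differ only in coordinate $i$ is at most

$$CnM^{-2}\,\mathbb E\{X(u_i)-X(v_i)\}^2\le Cn/M^3 .$$

Assouad's lemma [17, Theorem 2.12], with $M$ a large multiple of $n^{1/3}$, gives $R_{n,K}\ge cn^{-1/3}$. Together with (7.14) and (7.16), this proves both lower bounds.

#### 7.4.2. The linear estimator

If $t$ lies between the consecutive retained markers $t^\ell$ and $t^r$, the Markov property gives (see [1, 18])

$$\mathbb E[X(t)\mid\vec X]=\frac{\sinh2(t^r-t)}{\sinh2(t^r-t^\ell)}X(t^\ell)+\frac{\sinh2(t-t^\ell)}{\sinh2(t^r-t^\ell)}X(t^r).$$

The mean of the estimator is obtained by sharing each effect between its flanking markers with these weights. The weights are nonnegative and sum to $1+O(\bar h^2)$. The bias thus has norm at most $C\bar h$.

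For fixed $t$, we have $\hat Q(t)=n^{-1}\sum_jY_j\,v^\top\Sigma^{-1}\vec X_j$, where $v=(1,\dots,1,0,\dots,0)^\top$. Let $\rho_i$ be the correlation between the $i$th retained marker and the next. Then

$$v^\top\Sigma^{-1}v=v_1^2+\sum_i\frac{(v_{i+1}-\rho_iv_i)^2}{1-\rho_i^2}\le\frac C{\bar h}.$$

Since $\mathbb E[Y^2\mid X]\le C$, the variance of $\hat Q(t)$ is at most $C/(n\bar h)\le C\bar h^2$. The risk is therefore at most $C\bar h$. This completes i).

If $\omega\ge1$, then $K\le C\log n$. The same bound thus proves ii) when $\omega$ is bounded by a constant.

#### 7.4.3. The estimator based on the mixture

We now assume that $\omega$, and hence $n$, is large.

Cauchy's formula on $|z|=2$ gives $\mathbb E\sup_{|z|\le1}\|\hat F_k-F_k\|^2\le C/n$. Hence $\|\hat F-F\|_*\le n^{-1/4}$, except on an event of probability at most $CK/\sqrt n$. The loss is bounded and $K\omega\le C\log n$, so this event contributes at most $C/(K\omega)$ to the risk.

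It remains to prove that two parameters with $\|F-\tilde F\|_*\le3n^{-1/4}$ satisfy

$$\|q-\tilde q\|_W\le CK^{-1}\omega^{-\vartheta_0/2}.\tag{7.17}$$

*Removing the noise.* By (3.1),

$$F_0=e^{\mu z+\sigma^2z^2/2}\,U(0,T)e^{zQ(T)H},\qquad P_k:=F_kF_0^{-1}=U(0,t_k)\,H\,U(0,t_k)^{-1}.$$

The matrix $F_0^{-1}$ is bounded on the unit disc, so $P_k-\tilde P_k=O(n^{-1/4})$ there. This difference is also $O(e^{4B|z|})$ on $\mathbb C$. Its $j$th Taylor coefficient is thus bounded by $C\min\{n^{-1/4},(4eB/j)^j\}$.

Put $j_0=\lfloor\log n/(8\log\log n)\rfloor$ and $r=c_0j_0$. Split the Taylor series at $j_0$. If $c_0$ is a small enough constant, then

$$\|P_k-\tilde P_k\|\le Cn^{-1/8}+C(4eBc_0)^{r/c_0}\le Ce^{-(1+14B)r}\qquad(|z|\le r).$$

By (7.14),

$$r\ge c\sqrt\omega\,K\log K .\tag{7.18}$$

*The diagonal factors.* Let $S_k=U(0,t_k)^{-1}\tilde U(0,t_k)$ and $s_k=(S_k)_{11}$. We have

$$HS_k-S_kH=U(0,t_k)^{-1}(P_k-\tilde P_k)\,\tilde U(0,t_k).$$

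On $|z|\le r$, the off-diagonal entries of $S_k$ are therefore $O(e^{-(1+10B)r})$. Since $(S_k)_{22}=s_k(-z)$ and $\det S_k=1$, the quantity $s_k(z)s_k(-z)-1$ satisfies the same bound.

Thus $s_k$ has an analytic logarithm on this disc, vanishing at zero, whose even part is $O(e^{-(1+10B)r})$. Let $g_k$ be its odd part. It has real Taylor coefficients, and $S_k=e^{g_kH}+O(e^{-(1+6B)r})$. Since $S_{k+1}=U_k^{-1}S_k\tilde U_k$, we get

$$U_k^{-1}e^{g_kH}\tilde U_k=e^{g_{k+1}H}+O(e^{-(1+2B)r})\qquad(|z|\le r).\tag{7.19}$$

We next bound $g_k$. As $\operatorname{Re}g_k\le Cr$, the Borel–Carathéodory inequality gives $|g_k|\le Cr$ on $|z|\le r/2$.

On the imaginary diameter, multiply (7.19) by $U_k$ and compare the upper left entries. In the notation of Lemma 3.1 iii),

$$\exp(g_k+\tilde\phi_k-\phi_k-g_{k+1})=1+O(e^{-r}).$$

The exponent is continuous and vanishes at zero, so it is $O(e^{-r})$. By Lemma 3.1 iii) and (7.18), it follows that $|g_{k+1}-g_k|\le CK^{-2}$. Since $g_1=0$, we have $|g_k|\le C/K$ on this diameter.

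Apply (7.7) to the subharmonic function $\log|g_k|$ in the two half-discs of radius $r/2$. For $|z|\le r/5$, the harmonic measure of the arc is less than $1/2$. Hence

$$|g_k(z)|\le C\sqrt{r/K}\qquad(|z|\le r/5).\tag{7.20}$$

*Applying the stability theorem.* Let $I_k=[t_k,t_{k+1})$ and $y_k=Q(t_k)$. Let $\ell_k$ be $1/K$ plus the sum of the total variations on $\mathbb R$ of $(Q-y_k)1_{I_k}$ and $(\tilde Q-y_k)1_{I_k}$.

Subtracting $y_k$ conjugates both transfer matrices by $e^{zy_kH}$, which commutes with the diagonal factors. Dividing by $\ell_k$ rescales $z$. By (7.19) and (7.20), Theorem 3.1 therefore applies to $(Q-y_k)/\ell_k$ and $(\tilde Q-y_k)/\ell_k$ on $I_k$. We use $g(z)=g_k(z/\ell_k)$, the radius $\ell_kr/5\ge r/(5K)$, and a constant $A$. With (7.18), this gives

$$\int_{I_k}|Q-\tilde Q|\le Ch_k\ell_k\left(\frac{K\log K}r\right)^{\vartheta_0}\le Ch_k\ell_k\,\omega^{-\vartheta_0/2}.$$

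Let $B_k$ be the sum of the absolute effects of $q$ and $\tilde q$ in $(t_k,t_{k+1})$. Then

$$\ell_k\le\frac1K+2B_k+2|Q(t_k)-\tilde Q(t_k)|\le\frac1K+4B_k+\frac2{h_k}\int_{I_k}|Q-\tilde Q| .$$

For large $\omega$, the last term can be absorbed in the preceding inequality. Summing over $k$ and using $\sum_kB_k\le2B$, we obtain

$$\int_0^T|Q-\tilde Q|\le CK^{-1}\omega^{-\vartheta_0/2}.$$

*The total effect.* At $z=1$, the matrix $F_0^{-1}\tilde F_0$ is $I+O(n^{-1/4})$. The ratio of its diagonal entries is $\exp\{2g_K(1)+2\tilde Q(T)-2Q(T)\}$. By Schwarz's lemma and (7.20), $|g_K(1)|\le C/\sqrt{rK}$. Thus

$$|Q(T)-\tilde Q(T)|\le C/\sqrt{rK}+Cn^{-1/4}\le CK^{-1}\omega^{-1/4}.$$

This proves (7.17), and hence the theorem with $\vartheta=\vartheta_0/2$.

The corollary follows from the upper bound in ii), together with (7.14) and (7.16). ∎

### 7.5. Proof of Theorem 5.1

Refine the map as in (7.15). It remains equally spaced, so Theorem 4.1 gives a pair $q,-q$ at distance at least $c/K'$. Put $d=\lceil K'\log K'\rceil$.

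Since $X$ and $-X$ have the same law, the phenotype has exactly the same law under the two architectures. The bound (7.13) therefore applies also to the conditional probabilities of the markers given the phenotype.

Couple the two experiments so that they have the same $N$ phenotypes and the same auxiliary randomness. As long as the revealed genotypes agree, the rule selects the same next individual. Given all observations so far, the markers of that individual follow their conditional law given its own phenotype. Couple them optimally. The probability that the two experiments ever differ is at most

$$2N\exp(-d^{9/5}/4)+n\,d^{-d/20}.$$

By (7.15), $\log n\le d\log d/C_1$ and $\log N\le(2d\log d)^{3/2}$. The displayed probability is thus at most $1/2$ when $C_1$ is large. The two-point bound gives $\overline R_{n,N,K}\ge c/K'$, which is the asserted inequality.

The equivalence follows from (7.14), Theorem 4.2 ii), and the inequality $\overline R_{n,N,K}\le R_{n,K}$. ∎
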